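# How Much Overlap Can a DAG-Structured Clustering Represent?

Claude

*Autonomous unpublished manuscript*

## Abstract

A DAG-structured clustering lets a node have several parents, so that overlapping clusters can appear in one structure. We determine how much this helps in the worst case. Suppose the ground truth is a cover in which each point has at most $s$ labels, and each label is scored by its best Jaccard similarity to a node. The best mean score that can be guaranteed is exactly $1/s$ for trees, $\Theta(\log s/s)$ with two parents per node, and $\Theta(1/\log s)$ with any fixed number $p\ge3$ of parents. For fixed even $p\ge4$, it is $(1+o(1))/\log_{p/2}s$. For the Llama algorithm, given the best linkage function for each cover, it is $\Theta(\sqrt{(\log s)/s})$. Thus no linkage function brings Llama's guarantee close to that of a three-parent DAG. These results concern representational capacity: the constructions that attain the bounds are given the cover.

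## 1 Introduction

Any two clusters in a hierarchy are nested or disjoint. When points carry several unrelated labels, a tree must therefore distort some of them. Monath et al. (2021) address this with DAG-structured clusterings. Their algorithm, Llama, repeatedly joins every cluster to its nearest neighbor, with an optional cap on the number of parents. They evaluate it by the Jaccard similarity between each ground truth label and its best node.

Their recovery theorems concern partitions, and their evidence on covers is experimental. On their five multi-label benchmarks, the mean Jaccard per label of Llama is within $0.025$ of that of a tree built by reciprocal nearest neighbors. This raises the question of what limits the score on covers. It might be the linkage function, the number of parents, or the merging rule itself.

Earlier work studies the computational hardness of fitting a tree to overlapping sets (Gershtein et al., 2022) and the networks that represent such sets exactly (Hellmuth et al., 2022). We know of no earlier bounds on how well a DAG with few parents can approximate them.

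**Contributions:** We find the best worst-case mean Jaccard score over covers with at most $s$ labels per point. The number of points is unrestricted, the structure may depend on the cover, and $p$ is fixed as $s\to\infty$.

| Structure | Best guarantee |
|---|---|
| Tree | exactly $1/s$ |
| At most 2 parents | $\Theta(\log s/s)$ |
| Llama, best linkage function | $\Theta(\sqrt{(\log s)/s})$ |
| At most $p$ parents, $p\ge3$ | $\Theta(1/\log s)$ |
| At most $p$ parents, $p\ge4$ even | $1/(\log_{p/2}s\pm O(\log\log s))$ |

A second parent gains only a logarithmic factor over a tree, while a third reduces the loss exponentially. Llama falls strictly between these two cases. Its upper bound holds for every linkage function, number of rounds and parent cap, including no cap. The hard covers are random, with labels that are small compared to the dataset.

## 2 Clustering Structures

Let $X$ be a set of $N$ points. Logarithms are base 2 unless indicated. An *$s$-cover* $\mathcal H^\star$ is a family of nonempty subsets of $X$, called *labels*, such that each point lies in at least one and at most $s$ of them.

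**Definition 1. ($p$-Parent DAG)** *Following Monath et al. (2021), a DAG-structured clustering $\mathcal D$ is a family of nonempty subsets of $X$, called nodes, that includes $X$ and all singletons. The parents of a node are the minimal nodes strictly containing it, and it is a child of each. We call $\mathcal D$ a $p$-parent DAG if no node has more than $p$ parents.*

The 1-parent DAGs are the trees. Write $\mathsf{Jacc}(A,B)=|A\cap B|/|A\cup B|$. The *score* of a label $C$ is $\max_{B\in\mathcal D}\mathsf{Jacc}(C,B)$. The singletons and the root give every label a score of at least $\max(1/|C|,|C|/N)$. The mean score over labels is denoted $\mathsf{Jacc/lbl}(\mathcal D,\mathcal H^\star)$ (Liu et al., 2007; Monath et al., 2021).

**Definition 2. (Guarantee)** *Let*
$$J_p(s)=\inf_{\mathcal H^\star}\ \max_{\mathcal D}\ \mathsf{Jacc/lbl}(\mathcal D,\mathcal H^\star),$$
*where $\mathcal H^\star$ ranges over $s$-covers of finite sets and $\mathcal D$ over $p$-parent DAGs on the same set.*

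Llama takes a linkage function $f$ and starts from the cover $\mathcal H^{(0)}$ by singletons. Each $C\in\mathcal H^{(i-1)}$ selects another member $\mathrm{nn}(C)$ maximizing $f(C,\cdot)$, and
$$\mathcal H^{(i)}=\{C\cup \mathrm{nn}(C): C\in\mathcal H^{(i-1)}\}.$$
The output is the union of these covers, to which we add $X$ if necessary. The capped variant discards some pairs $(C,\mathrm{nn}(C))$ and carries over each cluster that belongs to no retained pair.

This cap counts merges within a round, so it differs from the bound in Definition 1. We therefore define $J_{\mathrm{Llama}}(s)$ separately. It is as in Definition 2, with $\mathcal D$ ranging over the outputs of Llama for all linkage functions, tie-breaking rules, numbers of rounds and caps, including no cap.

All our results also hold for the metric $\mathsf{Jacc/pt}$, which weights labels by size. This is because our constructions bound the score, or expected score, of every label, and our hard covers have labels of equal size.

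## 3 Building DAG-Structures for Covers

Fix an $s$-cover with $s\ge3$. Appendix A verifies the constructions in §3.2–3.4.

### 3.1 Warmup: Trees

**Proposition 1. (One Parent).** *Some tree has $\mathsf{Jacc/lbl}\ge1/s$.*

*Proof.* Assign each point to one of its labels uniformly at random. The nonempty groups, the singletons and $X$ form a tree. The group of a label $C$ is a subset of $C$ of expected size at least $|C|/s$. ∎

### 3.2 Two Parents

With a second parent, a point can serve about $\log s$ of its labels. We use a butterfly-like doubling pattern. Take disjoint *color classes* $X_\gamma\subseteq X$ of equal size, indexed by $\gamma\in\mathbb Z_3^\ell$. Take permutations $\pi_1,\dots,\pi_\ell$ of their union with $\pi_i(X_\gamma)=X_{\gamma+e_i}$, where $e_i$ is the $i$th unit vector. For a colored point $x$, define
$$G_0(x)=\{x\},\qquad G_i(x)=G_{i-1}(x)\cup G_{i-1}(\pi_i x).$$

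Each label $C$ receives a color $\gamma_C$ and a set of *owners* $O_C\subseteq X_{\gamma_C}$. The sets $O_C$ are pairwise disjoint. Put $\hat C=\bigcup_{z\in O_C}G_\ell(z)$. The DAG consists of all $G_i(x)$, all nonempty $\hat C$, the singletons and $X$.

The colors rule out accidental containments, which would create extra parents. We choose the permutations so that, for $z\in O_C$, many of the points $\pi_1z,\dots,\pi_\ell z$ lie in $C$.

**Proposition 2. (Two Parents).** *Let $\ell$ be the largest integer with $\ell3^\ell\le s$. Some 2-parent DAG has $\mathsf{Jacc/lbl}\ge \ell/(240s)$.*

### 3.3 Three or More Parents

A third parent allows every point to reach $s$ different nodes of size $O(\log s)$.

**Definition 3. (Gadget)** *Consider a block of points containing $h$ disjoint columns of $a$ points each. A top consists of one point from each column and all points of the block outside the columns. An $(a,h,g)$-gadget is a family of nonempty subsets of the block that includes all singletons and all tops, where tops have size $g$ and no member is larger.*

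The block has $g+(a-1)h\le ag$ points.

**Lemma 1.** *For all $h\ge1$ and $a\ge2$, there is an $(a,h,h)$-gadget with $O(a^h)$ members, each with at most $2a$ parents. There is also a $(2,h,5h)$-gadget with $O(2^h)$ members, each with at most three parents.*

We split $X$ into blocks and place a gadget on each. In every block that a label meets, it receives its own top, which contains at least one of its points. The union of these tops represents the label.

**Proposition 3. (Three or More Parents).** *Fix $p\ge3$. There is a $p$-parent DAG with $O(Ns)$ nodes in which every label has score at least*
$$\frac1{5\log s+O(\log\log s)}\quad\text{if }p=3,\qquad\quad \frac1{\log_{\lfloor p/2\rfloor}s+O(\log\log s)}\quad\text{if }p\ge4.$$

### 3.4 A Linkage Function for Llama

A suitable linkage function makes many clusters grow around a common core, while each of the others absorbs one chosen point per round. Scheduling those points by label gives the following.

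**Proposition 4. (Llama).** *There is a symmetric linkage function, depending on the cover, for which uncapped Llama has $\mathsf{Jacc/lbl}=\Omega(\sqrt{(\log s)/s})$.*

## 4 Theoretical Analysis

We now show that these four constructions are optimal in order. Proofs not given here are in Appendix B.

### 4.1 Structural Limits

Let $c_g$ be the number of child–parent pairs $(A,B)$ with $|A|\le g<|B|$.

**Lemma 2.** *In a $p$-parent DAG with $p\ge2$, we have $c_g\le2N(p/2)^g$ for every integer $g\ge1$.*

The factor $p/2$ explains the jump between two and three parents. Llama is limited in a different way.

**Lemma 3.** *Every output of Llama, capped or not, is a union of $N$ chains under inclusion.*

### 4.2 Hard Covers

Fix an ordering of $X$, an integer $\Delta$, and a graph $F$ on $X$. A point $x$ of a label $C$ is a *repeat* of $C$ if an earlier point of $C$ lies within distance $\Delta$ of $x$ in $F$. Let $r_C(F)$ be the number of repeats of $C$, and let $r(F)=\sum_Cr_C(F)$.

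**Lemma 4.** *For all integers $s\ge1$, $k\ge3$ and $\Delta\ge2$, there is a cover in which every label has $k$ points, every point has $s$ labels, and every graph $F$ of maximum degree at most $\Delta$ satisfies:*

1. *$r(F)\le3|E(F)|$;*
2. *if $|E(F)|\le N$, then $r(F)\le(1+1/k)N$.*

The graph may be chosen after seeing the cover. We can therefore build it from the DAG under study.

**Proposition 5. (Upper Bounds).** *Let $s\ge3$.*

1. *$J_1(s)\le1/s$.*
2. *$J_2(s)\le(1+6\lceil2\log s\rceil)/s$.*
3. *$J_p(s)\le 1/g+6g^3(p/2)^g/s$ for all integers $p,g\ge2$.*
4. *$J_{\mathrm{Llama}}(s)\le1/k+6k\lceil\log k\rceil/s$ for all integers $k\ge3$.*

*Proof Sketch.* Nodes much larger than a label score poorly, so only small nodes matter. We describe the relevant parts of those nodes by sparse graphs, using Lemmas 2 and 3 to count edges. A high score would give more repeats than Lemma 4 allows. The complete proof is in §B.3.

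### 4.3 Optimal Guarantees

**Theorem 1.** *For $s\ge3$, $J_1(s)=1/s$. As $s\to\infty$, $J_2(s)=\Theta(\log s/s)$, and $J_p(s)=\Theta(1/\log s)$ for each fixed $p\ge3$. For each fixed even $p\ge4$,*
$$1/J_p(s)=\log_{p/2}s\pm O(\log\log s).$$

*Proof.* Combine Propositions 1–3 with Proposition 5. For $p\ge3$, use the largest $g$ with $6g^5(p/2)^g\le s$. Then $g=\log_{p/2}s-O(\log\log s)$ and $J_p(s)\le1/g+1/g^2\le1/(g-1)$. ∎

**Theorem 2.** *As $s\to\infty$, $J_{\mathrm{Llama}}(s)=\Theta(\sqrt{(\log s)/s})$.*

*Proof.* Combine Proposition 4 with Proposition 5(4) for $k=\lceil\sqrt{s/\log s}\rceil$. ∎

Proposition 5(3) also applies when $p$ grows with $s$. For fixed $g\ge2$, a guarantee that exceeds $1/g$ by a positive constant requires $p=\Omega(s^{1/g})$. Any constant guarantee thus needs a number of parents polynomial in $s$.

### 4.4 Complexity

The same threshold governs the size of a DAG.

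**Proposition 6. (Size).** *A 2-parent DAG has at most $N^2$ nodes. A 3-parent DAG can have at least $2^{\lfloor N/6\rfloor}$ nodes.*

*Proof.* Each node of size $g\ge2$ has at least two children. With two parents, there are therefore at most $c_{g-1}/2\le N$ nodes of size $g$. For the second claim, take the three-parent gadget with $h=\lfloor N/6\rfloor$, which uses $6h$ points, and add $X$ and the remaining singletons. ∎

## 5 Related Work

**DAGs.** The closest work is that of Monath et al. (2021), from which we take the structures, the algorithm and the metrics. They prove that Llama has $O(N^2)$ nodes and recovers separated partitions. Earlier overlapping structures include pyramids (Diday, 1987), which have at most two parents per node, and PoClustering (Liu et al., 2007). Proposition 5(2) applies in particular to pyramids.

**Category Trees.** Gershtein et al. (2022) and Avron et al. (2022) seek a tree whose nodes are similar to given item sets. They give inapproximability results and algorithms for that optimization problem. Our bounds concern the value of the optimum and its dependence on the number of parents.

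**Phylogenetic Networks.** Hellmuth et al. (2022) relate classes of networks to their cluster systems and Hasse diagrams. Gunawan and Zhang (2015) bound the sizes of networks with visibility properties. Dai and Long (2026) study the network level forced by a family of clusters that must be represented exactly.

**Techniques.** Random assignment, butterfly wiring and first-moment arguments for random hypergraphs are standard, and we use them here without claiming them as new.

## 6 Conclusion

We determined the order of the best worst-case Jaccard recall on covers, for every fixed number of parents and for Llama. Changing Llama's linkage function cannot give a guarantee above $O(\sqrt{(\log s)/s})$, whereas three parents and $O(Ns)$ nodes suffice for $\Omega(1/\log s)$. These are asymptotic statements about recall, and they do not predict scores on a particular benchmark. The leading constant for odd $p\ge3$ remains open, as does the question of when such structures can be found from similarities alone.

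## Appendix A: Proofs for the Constructions

To show that a node $Z$ has at most $p$ parents, it suffices to list at most $p$ nodes strictly containing $Z$ such that every node $Z'\ne X$ strictly containing $Z$ contains a listed node.

### A.1 Proof of Proposition 2

Let $q=3^\ell$. A label with fewer than $q$ points scores at least $1/q\ge\ell/s$ in any DAG. We may therefore assume $N\ge q$. The color classes will have size $n=\lfloor N/q\rfloor\ge N/(2q)$.

**The DAG has two parents per node.** Let $Q_i=\{0,1\}^i\times\{0\}^{\ell-i}$. By induction, if $x$ has color $\gamma$, then $G_i(x)$ consists of exactly one point of each color in $\gamma+Q_i$.

Suppose $G_i(x)\subsetneq Z\ne X$ for a node $Z$. Then $Z=\bigcup_{z\in O}G_j(z)$, where $O$ is a singleton or a set of owners, and all of $O$ has one color $\gamma'$. Comparing colors gives $\gamma+Q_i\subseteq\gamma'+Q_j$. No nonzero translation of $\mathbb Z_3$ preserves $\{0,1\}$, so $i\le j$ and
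$$\gamma\in\gamma'+\big(\{0\}^i\times\{0,1\}^{j-i}\times\{0\}^{\ell-j}\big).$$
Choose $z\in O$ with $x\in G_j(z)$. Unfolding the recursion writes $G_j(z)$ as a union of sets $G_i(y)$, with one $y$ for each color in the displayed set. Since $x$ is the only point of its color in $G_j(z)$, it is one of these $y$.

- If $i<j$, the unfolding shows that $Z$ contains $G_{i+1}(x)$ or $G_{i+1}(\pi_{i+1}^{-1}x)$.
- If $i=j$, then $x=z$, and strict containment forces $|O|>1$. So $i=\ell$ and $Z=\hat C$ for the unique $C$ with $x\in O_C$.

Thus each $G_i(x)$ has at most two parents. Applying the second case to an owner of $C$ shows that only $X$ strictly contains a nonempty $\hat C$. The same holds for uncolored singletons.

**Choosing owners and permutations.** Within each label $C$, fix $\lfloor|C|/q\rfloor$ disjoint *packets* of $q$ points. Make the following choices independently:

- choose the disjoint color classes uniformly at random;
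- choose each $\gamma_C$ uniformly, and give this color to the packets of $C$;
- make each packet *active* with probability $\theta=q/(10s)$.

For every color $\gamma$ with at most $n$ active packets, give those packets $P$ distinct owners $z_P\in X_\gamma$. Let $O_C$ be the set of owners of the packets of $C$.

Let $P$ be a packet of color $\gamma$. Call $(P,i)$ a *success* if $P$ has an owner and contains a point $y\in X_{\gamma+e_i}$ that lies in no other active packet of color $\gamma$. For each success, choose such a $y$ and set $\pi_i(z_P)=y$. These assignments are injective, so they extend to bijections $X_\gamma\to X_{\gamma+e_i}$.

Since $\pi_i(z_P)\in G_\ell(z_P)$, each success of a packet of $C$ gives a point of $C\cap\hat C$. These points are distinct, as any two lie in disjoint packets or have different colors. Also $|\hat C|\le2^\ell|C|/q\le|C|$. The score of $C$ is therefore at least its number of successes divided by $2|C|$.

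**The probability of success.** Fix a packet $P$ of $C$ and an index $i$. Condition on $\gamma_C=\gamma$ and on $P$ being active. The packet misses $X_{\gamma+e_i}$ with probability at most $(1-q/N)^n\le e^{-1/2}<2/3$.

Condition further on color classes for which it does not miss, and fix $y\in P\cap X_{\gamma+e_i}$. Fewer than $s$ other packets contain $y$, and all belong to other labels. The probability that one of them is active and has color $\gamma$ is at most $s\theta/q=1/10$.

Counting the packets of other labels and those of $C$ separately, the expected number of other active packets of color $\gamma$ is at most
$$\frac{Ns}{q}\cdot\frac\theta q+\frac Nq\,\theta\le\frac N{5q}\le\frac{2n}5 .$$
By Markov's inequality, $P$ lacks an owner with probability at most $2/5$. Hence $(P,i)$ succeeds with unconditional probability at least $\theta\cdot\frac13\cdot\frac12$.

A label with $|C|\ge q$ has at least $|C|/(2q)$ packets, so its expected score is at least
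$$\frac1{2|C|}\cdot\frac{|C|}{2q}\cdot\frac{\ell\theta}6=\frac{\ell}{240s}.$$
Some outcome has mean score at least this large. ∎

### A.2 Proof of Lemma 1

**At most $2a$ parents.** The block consists of the $h$ columns in a fixed order. A member takes one point from each column in a nonempty run of consecutive columns. Any strictly larger member contains one of its at most $2a$ extensions by an adjacent column. There are $\sum_{j=1}^h(h-j+1)a^j=O(a^h)$ members.

**At most three parents.** The block is $\{u_1,\dots,u_{3h},v_1,\dots,v_{3h}\}$, and column $j$ is $\{v_{3j-1},v_{3j}\}$. For a binary word $w$ of length $i\le h$, let
$$K(w)=\{v_{3j-2},\,v_{3j-1+w_j}:1\le j\le i\}.$$
The members are the singletons and the following sets, for all such $w$:
$$\begin{aligned}
A(w,t)&=K(w)\cup\{u_1,\dots,u_t\}, && \max(1,3i)\le t\le3h,\\
B(w,t)&=A(w,t)\cup\{v_{3i+1}\}, && 3i<t\le3h,\\
E(w,t)&=A(w,t)\cup\{v_t\}, && 3i<t\le3h.
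\end{aligned}$$
The tops are the sets $A(w,3h)$ with $|w|=h$. They have $5h$ points, and all other members are smaller. The number of members is $O(\sum_{i=0}^h2^i(h-i+1))=O(2^h)$.

Let $\epsilon$ be the empty word. A displayed set containing $u_t$ contains $A(\epsilon,t)$, and one containing $v_t$ contains $E(\epsilon,t)$. So every singleton has one parent, except $\{u_1\}=A(\epsilon,1)$, which is covered below.

Now let $Z\subsetneq Z'$ be displayed sets with parameters $(w,t)$ and $(w',t')$, and let $i=|w|$. Clearly $t\le t'$. If $|w'|<i$, then $Z$ has at least two $v$-points outside $K(w')$, whereas $Z'$ has at most one. Hence $|w'|\ge i$. Since $Z'\cap\{v_1,\dots,v_{3|w'|}\}=K(w')$, the word $w$ is a prefix of $w'$. There are three cases.

- **$Z=A(w,t)$.** If $t'>t$, then $Z'\supseteq A(w,t+1)$. If $t'=t$ and $w'=w$, then $Z'$ is $B(w,t)$ or $E(w,t)$. If $t'=t$ and $w'$ is longer, then $t\ge3i+3$ and $Z'\supseteq B(w,t)$.
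- **$Z=B(w,t)$.** This includes $E(w,3i+1)$. If $t'>t$, then $Z'\supseteq B(w,t+1)$. If $t'=t$, then $|Z'|>|Z|$ forces $w'$ to be longer. So $t\ge3i+3$, and $Z'$ contains $A(w0,t)$ or $A(w1,t)$.
- **$Z=E(w,t)$ with $t>3i+1$.** No other displayed set with word $w$ contains $v_t$, so $w'$ is longer. If $t>3i+3$, then $Z'$ contains $E(w0,t)$ or $E(w1,t)$. Otherwise $t=3i+2+c$ with $c\in\{0,1\}$. Then $w'$ begins with $wc$, and $Z'\supseteq A(wc,3i+3)$.

Each case lists at most three members, all strictly containing $Z$. ∎

### A.3 Proof of Proposition 3

For $p=3$ let $a=2$ and $g=5h$. For $p\ge4$ let $a=\lfloor p/2\rfloor$ and $g=h$. Choose the least positive integer $h$ with $a^{h-2a-1}\ge sag$. Then $h=\log_as+O(\log\log s)$ and $a^h=O(sg)$.

Split $X$ into blocks carrying the gadget of Lemma 1 and a remainder $R$ with $|R|<ag$. Suppose a label $C$ meets a block in $m\ge1$ points, and put $b=\min(\lceil m/a\rceil,2a+1)$. Some $b$ of these points have no two in one column, so at least $a^{h-2a-1}\ge sag$ tops contain all $b$. At most $sag$ labels meet the block. We can thus greedily give each of them a different top containing its chosen points.

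Let $\hat C$ be the union of the tops given to $C$. The DAG consists of the gadgets, the singletons, $X$, and those of the sets $\hat C$ and $R$ that are nonempty. There are at most $N/g$ blocks and $Ns$ labels, so it has $O(Ns)$ nodes.

**Parents.** Each $\hat C$ meets a block in one top or not at all. A gadget member that is not a top and lies in $\hat C$ therefore lies strictly inside a top contained in $\hat C$. It still has at most $p$ parents. A top lies in at most one $\hat C$, so it has one parent. For the same reason, only $X$ can strictly contain a nonempty $\hat C$. The set $R$ and its singletons have at most one parent each.

**Scores.** We show that every label $C$ scores at least $1/(g+2a)$. In every block that $C$ meets,
$$2m+g\le b(g+2a).$$
This follows from $m\le ab$ if $b=\lceil m/a\rceil$, and from $m\le ag$ if $b=2a+1$.

If $|C\cap R|\le|C|/2$, summing over these blocks gives
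$$|C\cup\hat C|\le\sum(2m+g)\le(g+2a)\sum b\le(g+2a)\,|C\cap\hat C|.$$
If $|C|\le g$, a singleton suffices. In the remaining case,
$$\mathsf{Jacc}(C,R)\ge\frac{|C|/2}{|C|+ag}\ge\frac1{2+2a}\ge\frac1{g+2a}.\qquad∎$$

### A.4 Proof of Proposition 4

Let $\lambda\ge4$ be the least integer with $4^\lambda(\lambda-3)\ge4s$. Put $\kappa=2^\lambda=O(\sqrt{s/\log s})$. Labels with $|C|\le\kappa$ or $|C|\ge N/\kappa$ always score at least $1/\kappa$. Call the others *middle* labels. There are at most $Ns/\kappa$ of them. We may assume that one exists, so $N>\kappa^2\ge256$.

Let $T=\lceil N/4\rceil$. Using a uniformly random ordering, split $X$ into core points $y_0,\dots,y_{T-1}$, points $z_1,\dots,z_T$, and a *pool* of $N-2T\ge N/3$ points. Write $S_t=\{y_0,\dots,y_{t-1}\}$. A *schedule* specifies a pool point $x(j,t)$ for each $1\le j\le T$ and $0\le t<T$.

**Llama can follow any schedule.** Define *collectors* by
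$$Z^j_0=\{z_j\},\qquad Z^j_{t+1}=Z^j_t\cup S_t\cup\{x(j,t)\}.$$
For $t\ge1$ we have $|Z_t^j|\le2t$. The *petals* at time $t$ are the sets $S_t\cup\{x\}$, where $x$ is a pool point or a core point outside $S_t$.

For each $t<T$, give $f$ the value 3 between the petal $S_t\cup\{y_t\}$ and every other petal at time $t$. Give it the value 2 between $Z^j_t$ and $S_t\cup\{x(j,t)\}$. All other pairs of distinct sets get the value 1. These rules are consistent, because a petal contains no $z_j$ and its size determines its time.

Suppose $\mathcal H^{(t)}$ consists of the collectors and petals at time $t<T$, as it does for $t=0$. The petal $S_t\cup\{y_t\}$ selects another petal, every other petal selects $S_t\cup\{y_t\}$, and each collector selects its scheduled petal. So $\mathcal H^{(t+1)}$ consists of the collectors and petals at time $t+1$.

**Choosing the schedule.** For each collector index $j$ and each $i$ with $\kappa\le2^i\le T/2$, split the times in $[2^i,2^{i+1})$ into $\kappa$ *slots* of length $2^i/\kappa$.

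A middle label $C$ is eligible for the slots with $|C|\le2^i\le\kappa|C|/8$. There are at least $\lambda-3$ such integers $i$, and all satisfy $\kappa\le2^i\le T/2$. So $C$ is eligible for at least $(\lambda-3)\kappa T\ge Ns/\kappa$ slots. We can therefore greedily assign distinct eligible slots to the middle labels.

If the slot of $C$ has parameter $i$, mark $2^i/\kappa\le|C|$ points of $C$. Both the assignment and the marking are made before the random split. After the split, schedule in the slot of $C$ those of its marked points that fell in the pool. Fill the rest of the schedule arbitrarily.

At time $2^{i+1}$, the collector serving $C$ contains at least $2^i/(3\kappa)$ points of $C$ in expectation. Its union with $C$ always has at most $5\cdot2^i$ points. Every label thus has expected score at least $1/(15\kappa)$, and some split attains this mean. ∎

## Appendix B: Proofs for the Upper Bounds

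### B.1 Proofs of Lemmas 2 and 3

**Lemma 2.** We have $c_1\le pN$. Every non-singleton node is the union of its children, so it has at least two. For $g\ge2$, let $I$ count the child–parent pairs whose parent has size $g$. Then $I\le c_{g-1}$, and there are at most $I/2$ nodes of size $g$. Therefore
$$c_g\le c_{g-1}-I+pI/2\le(p/2)\,c_{g-1}.\qquad∎$$

**Lemma 3.** Map $C\in\mathcal H^{(i-1)}$ to $C\cup\mathrm{nn}(C)$ if its pair is retained, and to itself if it is carried over. These cases are exclusive. The resulting partial map is onto $\mathcal H^{(i)}$ and sends each set to a superset. Following these maps from the $N$ singletons gives $N$ chains containing all nodes produced. The root can be added to any chain. ∎

### B.2 Proof of Lemma 4

Let $N$ be a large multiple of $k$. Take $s$ independent uniform bijections $X\to[N/k]\times[k]$. Each partitions $X$ by its first coordinate, and the parts are the labels. Two labels coincide with probability at most $s^2(N/k)^2/\binom Nk=o(1)$, since $k\ge3$.

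Fix a graph $F$ of maximum degree at most $\Delta$ and a set of $t$ pairs $(x,i)\in X\times[s]$. We bound the probability that, for each pair, $x$ is a repeat of its label in partition $i$. There are at most $\Delta^{(\Delta+1)t}$ ways to choose for each pair a *witness*, meaning an earlier point within distance $\Delta$ of $x$.

Fix the witnesses. Suppose that $t_i$ pairs concern partition $i$ and that, with their witnesses, they involve $v\le2t_i$ points. Assign images to these points in order. If each point is to share a label with its witness, then $t_i$ of them have at most $k$ possible images. This event has probability at most
$$\frac{N^{v-t_i}k^{t_i}}{N(N-1)\cdots(N-v+1)}\le e^v\Big(\frac kN\Big)^{t_i}\le\Big(\frac{e^2k}N\Big)^{t_i},$$
because the denominator is at least $(N!)^{v/N}\ge(N/e)^v$. By independence, all $t$ pairs are repeats with probability at most $(M/N)^t$, where $M=e^2k\Delta^{\Delta+1}$ does not depend on $N$.

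**Part 1.** There are at most $N^{2m}$ graphs with $m$ edges. Only non-isolated points can be repeats, so each graph has at most $2^{2ms}$ candidate sets of pairs. The case $m=0$ is trivial. Taking $t=3m$, the probability that part 1 fails is at most
$$\sum_{m\ge1}N^{2m}2^{2ms}(M/N)^{3m}=\sum_{m\ge1}(4^sM^3/N)^m=o(1).$$

**Part 2.** There are at most $\sum_{m\le N}\binom{N^2}m\le(eN)^N$ graphs with at most $N$ edges. Taking $t=(1+1/k)N$, the probability that part 2 fails is at most
$$(eN)^N\,2^{sN}(M/N)^{(1+1/k)N}=o(1).$$
For large $N$, some outcome has distinct labels and satisfies both parts. ∎

### B.3 Proof of Proposition 5

In each part we use a cover from Lemma 4, which has $Ns/k$ labels. We fix an arbitrary DAG of the relevant class and let $\hat C$ be a best node for the label $C$. We use two facts.

**(i)** If $|\hat C|>k^2$, then $C$ scores at most $1/k$. If all points of $\hat C$ are within distance $\Delta$ of one another in $F$, then $|C\cap\hat C|\le1+r_C(F)$. So if every node of size at most $k^2$ has the latter property,
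$$\mathsf{Jacc/lbl}\le\frac1k+\frac{r(F)}{Ns}.\tag{1}$$

**(ii)** In a $p$-parent DAG with $p\ge2$, a point $x$ lies in at most $p^L$ nodes of size at most $L$, since each is reached from $\{x\}$ in fewer than $L$ parent steps. If every edge of $F$ lies inside a node of size at most $L$, then $F$ has maximum degree at most $Lp^L$.

**Part 1.** Take any $k\ge3$ and $\Delta=k^2$. In a tree, the maximal nodes among those of size at most $k^2$ are disjoint. Let $F$ consist of a spanning path on each, so that $|E(F)|\le N$. By (1) and Lemma 4(2), the mean score is at most $1/k+(1+1/k)/s$. Let $k\to\infty$.

**Part 2.** Take $k=s$, $L=s^2$ and $\Delta=L2^L$. For each node $B$ with $2\le|B|\le L$, choose a largest child $A^*$. For every child $A$ disjoint from $A^*$, add to $F$ one edge between $A$ and $A^*$. By induction on size, every node of size at most $L$ induces a connected subgraph of $F$.

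Whenever an edge is added, $|A|\le|B|/2$. The least power of two $g\ge|A|$ then satisfies $|A|\le g<|B|\le L$, so $(A,B)$ is counted by $c_g$. There are $\lceil\log L\rceil$ powers of two below $L$, and Lemma 2 gives $|E(F)|\le2N\lceil\log L\rceil$. The claim follows from (ii), Lemma 4(1) and (1).

**Part 3.** Take $k=g^2$, $L=g^3$ and $\Delta=Lp^L$. Call a node $B$ *crossing* if $g<|B|\le L$ and it has a child of size at most $g$. Let $F$ be the union of one spanning path for each crossing node. By (ii), its maximum degree is at most $\Delta$. By Lemma 2,
$$|E(F)|\le Lc_g\le2Ng^3(p/2)^g.$$

If $|\hat C|\le g$ or $|\hat C|>L$, then $C$ scores at most $1/g$. Otherwise, for each $x\in\hat C$, a path of parent steps from $\{x\}$ to $\hat C$ contains a crossing node $B_x\subseteq\hat C$.

If $x$ and $y$ are distinct points of $C\cap\hat C$ and $B_x$ meets $B_y$, then they are within distance $2L\le\Delta$, so the later one is a repeat. The sets $B_x$ of the non-repeats are therefore disjoint, and there are at most $|\hat C|/g$ of them. Hence
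$$\mathsf{Jacc}(C,\hat C)\le\frac{|\hat C|/g+r_C(F)}{\max(|\hat C|,k)}\le\frac1g+\frac{r_C(F)}k .$$
Averaging and applying Lemma 4(1) gives a mean score of at most $1/g+6g^3(p/2)^g/s$.

**Part 4.** Take $\Delta=k^2$. For any set $S$ of at most $k^2$ points, Lemma 4(1) applied to a spanning path of $S$ gives
$$\sum_C\big(|C\cap S|-1\big)_+\le3|S|,\tag{2}$$
where $(x)_+=\max(x,0)$.

By Lemma 3, we can partition the nodes into at most $N$ chains. Split the nodes of size at most $k^2$ in each chain into at most $\lceil\log k\rceil$ groups. Group 1 has the sizes up to $2k$, and group $i\ge2$ has the sizes in $(2^{i-1}k,2^ik]$.

Let $S$ be the largest node of a group with index $i$. It contains all other nodes of the group. If $\hat C$ belongs to this group, then $|C\cup\hat C|\ge2^{i-1}k$, so
$$\mathsf{Jacc}(C,\hat C)\le\frac1k+\frac{(|C\cap S|-1)_+}{2^{i-1}k}.$$
By (2), the second terms sum to at most 6 for each group. Labels with $|\hat C|>k^2$ score at most $1/k$. The mean score is therefore at most
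$$\frac1k+\frac{6N\lceil\log k\rceil}{Ns/k}=\frac1k+\frac{6k\lceil\log k\rceil}s.\qquad∎$$
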